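\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]

\title{Optimal Inference on Ranks of Heterogeneous Coefficients in Observed Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for the ranks of $n$ deterministic coefficients, each estimated from $T$ observations. Standard intervals compare units in pairs and pay a multiplicity factor of order $\sqrt{\log n}$. We show that this cost can be removed entirely. Our intervals have finite-sample coverage for every coefficient array, and require only a second-moment bound on the competing units' data. As $n/\sqrt T\to\infty$, their average size matches that of an oracle who knows every competing coefficient. With Gaussian data, they are asymptotically the most accurate equal-tailed intervals at all arrays simultaneously. Their relative excess is $O(\{\log(n/\sqrt T)\}^{-1/2})$, and no procedure improves this order. For a single unit, we determine up to constants the sample size needed to locate its rank within $s$ places, under any prescribed lower bounds on its gaps to the other units. The answer is governed by a sum of reciprocal gaps, and is attained without knowing them. The same sum governs inference on the number of coefficients above a threshold.
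\end{abstract}

\section{Introduction}\label{sec:intro}

Where does one unit stand among all the others? A retailer that has run an experiment in each of its stores may ask whether a given store is in the top quarter of the chain. It may also ask how many stores gain from the intervention. Both answers are counts of coefficients: the number above that of the given store, and the number above zero.

These counts are hard to determine when many coefficients lie within a standard error of one another. The standard confidence intervals for a rank decide which pairwise comparisons are significant, and guard against making even one mistake \citep{mrsw}. \citet{ghl} take a different route for the related problem of a quantile. Their conservative interval uses a smooth score whose mean lies on one side of the indicator it replaces, so mistakes on individual units can be left to average out. Under local count conditions on the array, the interval has length of order $T^{-1/2}$, which they show is the best worst-case order. This paper develops one-sided scores that resolve coefficients more finely than one standard error and need no condition on the array. They lead to optimal inference on ranks.

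There are three main results. First, we construct confidence bounds for counts and ranks that are valid in finite samples for every array. The error distributions may be unknown, discrete, heavy tailed, and different across units. The only restriction on the two sample sizes is $T\ge2\log(2n)$.

Second, we show that not knowing the competing coefficients is asymptotically free. Put $N=n/\sqrt T$. Averaged over units, our intervals are at most $1+o(1)$ times as large as those of an oracle who knows those coefficients, uniformly over all arrays as $N\to\infty$. With Gaussian data, no valid equal-tailed procedure beats this oracle at any array, and
\[
 \inf_{\text{procedures}}\ \sup_{\text{arrays}}\
 \frac{\text{average size}}{\text{average oracle size}}-1
 \ \asymp\ \frac1{\sqrt{\log N}}.
\]
Thus one procedure is asymptotically best at every array. On an evenly spaced array, its 95\% intervals contain $(3.94+o(1))N$ ranks or fewer on average. Single-step pairwise intervals contain about $2\sqrt{2\log n}\,N$.

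Third, we determine the accuracy attainable for a single unit. Suppose its $m$th nearest competitor is at distance at least $\Delta_m$. Up to constant factors in $T$ and $s$, its rank can be located within $s$ places if and only if
\begin{equation}\label{eq:intro}
 \sqrt T\ \gtrsim\ \frac1{\Delta_s}+\max_J
 \frac{\Delta_s^{-1}+\Delta_{2s}^{-1}+\Delta_{4s}^{-1}+\cdots+\Delta_{2^Js}^{-1}}
      {\sqrt{\log(e2^Js)}}.
\end{equation}
The sequence of gaps is arbitrary, and our interval uses neither the gaps nor $s$. Dropping the first term gives the answer for the number of coefficients above a fixed threshold.

The closest work on ranks is by \citet{klein}, \citet{almohamad}, and \citet{mrsw}, who obtain coverage from simultaneous inference on coefficients or their differences. \citet{hall} and \citet{xie} study bootstrap methods and the difficulties caused by near ties. Empirical Bayes methods treat the coefficients as random \citep{gu}; in that setting, \citet{petrou} gives confidence sets for ranks of conditional means. To our knowledge, no earlier rank interval has been shown to be both valid and asymptotically efficient at every fixed array, and \eqref{eq:intro} is new.

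A second literature estimates counts without identifying the units counted. \citet{heller} bound the number of positive parameters by multiple testing. \citet{jin} uses Fourier methods, and \citet{brennan} give conservative estimates in mixture models. The recent preprint \citet{threshold} uses polynomial approximation for threshold functionals of binomial mixtures. When all gaps are equal, the second term of \eqref{eq:intro} has the form found by \citet{cv} for testing the sparsity of a Gaussian vector. For general gaps, our result shows that the costs of different distances add, so the hardest single distance does not determine the answer.

Several of our tools are borrowed. The one-sided transformation $K\mapsto K(2K-1)$ appears in \citet{ghl}, with $K$ a normal distribution function. Our estimator of a score is a nonrandomized version of the Poisson product estimator \citep[see][]{beskos}, whose variance formula is a case of the Fock space isometry \citep{last}. Building kernels as products goes back to \citet{ingham}, and the converse is a logarithmic-integral argument \citep{koosis}. We pass from polynomial approximation to statistical lower bounds by moment matching, as in \citet{lns} and \citet{cailow}.

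Section~\ref{sec:model} describes the model and the intervals. Section~\ref{sec:efficiency} establishes efficiency, Section~\ref{sec:single} treats a single unit, and Section~\ref{sec:conclusion} concludes. The theorems are proved in Appendix~\ref{app:main} and the supporting results in Appendix~\ref{app:support}.

\section{Model, estimation, and coverage}\label{sec:model}

\subsection{Model and targets}

Unit $i$ has a deterministic coefficient $\theta_i$ in a known bounded open interval $\Theta$. Its observations $Z_{i1},\ldots,Z_{iT}$ are i.i.d., and the units are independent. The coefficient is identified by a known scalar moment function $g_i$. Write $\mu_i(x)=\E g_i(Z_{it},x)$.

\begin{assumption}[A signed moment condition]\label{ass:moment}
$T\ge2\log(2n)$. For every $i$ and $x\in\Theta$, $\E g_i(Z_{it},x)^2\le1$ and $\operatorname{sign}\mu_i(x)=\operatorname{sign}(\theta_i-x)$.
\end{assumption}

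\begin{assumption}[Identification strength]\label{ass:slope}
For some $\kappa>0$, $|\mu_i(x)|\ge\kappa|\theta_i-x|$ for every $i$ and $x\in\Theta$.
\end{assumption}

Any known second-moment bound can be normalized to one. Assumption~\ref{ass:slope} is used only to bound lengths, and $\kappa$ need not be known.

\begin{example}
In the coupon experiment of \citet{ghl}, let spending $Y_{it}$ lie in $[0,1]$ and let the offer $D_{it}$ be assigned with probability $1/2$. The store's average effect satisfies both conditions on $g_i$ with $\Theta=(-2,2)$, $g_i=\{2(2D_{it}-1)Y_{it}-x\}/4$, and $\kappa=1/4$. For a regression slope with an unknown intercept, one can pair the observations and use a multiple of $(X-X')\{Y-Y'-x(X-X')\}$.
\end{example}

The targets are the counts and ranks
\[
 A^+(x)=\#\{i:\theta_i>x\},\qquad A^-(x)=\#\{i:\theta_i<x\},\qquad
 R_j=1+A^+(\theta_j).
\]
Ties are allowed. A subscript $-j$ means that unit $j$ is omitted from all sums and counts. Every statement about counts below also applies to this reduced collection. Throughout, $N=n/\sqrt T$. The constants $c,C>0$ may change between displays, and never depend on $n$, $T$, or the array.

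\subsection{Estimating a smooth score}

Fix $\beta\in(0,1)$ and $x\in\Theta$. Put $v=10^{-6}\beta$, $\lambda=T/4$, and
\[
 X_{it}=\sqrt{v/\lambda}\,g_i(Z_{it},x),\qquad d_i=\sqrt{v\lambda}\,\mu_i(x).
\]
Then $A^+(x)=\sum_i\ind\{d_i>0\}$. We replace the indicator by an entire function $G$ that is real on the real line. Let $e_k$ be the $k$th elementary symmetric polynomial and let $M$ be Poisson with mean $\lambda$. Define
\[
 \widehat S(G)=\sum_{i}\sum_{k=0}^T\pi_k\,G^{(k)}(0)\,e_k(X_{i1},\ldots,X_{iT}),
 \qquad
 \pi_k=\frac{\E\bigl[\binom Mk\mid M\le T\bigr]}{\binom Tk}.
\]
The weights $\pi_k$ are deterministic.

\begin{proposition}[Estimation without normality]\label{prop:score}
Under Assumption~\ref{ass:moment},
\[
 \E\Bigl\{\widehat S(G)-\sum_iG(d_i)\Bigr\}^2\le2\sum_iV_G(d_i),
 \qquad V_G(d)=\sum_{k\ge1}\frac{v^k}{k!}G^{(k)}(d)^2.
\]
\end{proposition}

The quantity $V_G(d)$ is the variance of the unbiased estimator of $G(d)$ from one $N(d,v)$ observation. Two moments therefore give Gaussian precision up to constants, with no normal approximation error to accumulate across units.

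\subsection{Bounds for counts and ranks}

Let $\chi(z)=6(z-\sin z)/z^3$. For an integer $r\ge1$, let $\mathcal A_r$ contain all finite lists $a=(a_l)$ of positive multiples of $1/r$ with $\sum_la_l\le r$. Including the empty list, there are $2^{r^2}$ of them. Let $K_a$ be the distribution function with density
\[
 K_a'(z)=c_a\,e^{-z^2/16}\prod_l\chi(a_lz)^2,
\]
where $c_a$ is the normalizing constant. Each factor makes $K_a$ closer to an indicator at distances beyond a multiple of $1/a_l$. Set
\[
 G_{r,a}(z)=K_a(z)\{2K_a(z)-1\}-\epsilon_re^{-z^2/16},\qquad
 \epsilon_r=\frac{2^{-r^2}}{32},\qquad p_r=\frac{\rho\,e^{5(r^2-1)}}{32},
\]
where $\rho\ge1$ is a second tuning constant. The first term of $G_{r,a}$ lies below $\ind\{z>0\}$ on the real line. The second term and the penalty $p_r$ absorb the sampling error. Our lower bound for $A^+(x)$ is
\begin{equation}\label{eq:L}
 L^+(x)=\Bigl\lceil\ \max_{r:\,e^{5(r^2-1)}\le n}\ \max_{a\in\mathcal A_r}\
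 \{\widehat S(G_{r,a})-p_r\}\Bigr\rceil,
\end{equation}
truncated to lie between zero and the number of units. The maximum involves at most $4n^{1/7}$ scores. Replacing $g_i$ by $-g_i$ gives $L^-(x)$. For $x\notin\Theta$ the counts are known, and we set $L^\pm(x)=A^\pm(x)$. The interval for $A^+(x)$ is $[L^+(x),\,n-L^-(x)]$.

For ranks, take any interval $[\underline\theta_j,\overline\theta_j]$ computed from unit $j$'s data alone. Let $\alpha_0$ bound both $P(\underline\theta_j>\theta_j)$ and $P(\overline\theta_j<\theta_j)$. We report
\begin{equation}\label{eq:I}
 \widehat I_j=[\underline R_j,\overline R_j]
 =\bigl[\,1+L^+_{-j}(\overline\theta_j),\ n-L^-_{-j}(\underline\theta_j)\,\bigr].
\end{equation}

\begin{theorem}[Coverage for every array]\label{thm:coverage}
Under Assumption~\ref{ass:moment}, $P\{L^\pm(x)>A^\pm(x)\}\le\beta/\rho$ for every $x$ and each sign. Moreover, for every $j$,
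\[
 P(\underline R_j>R_j)\le\alpha_0+\beta/\rho,\qquad
 P(\overline R_j<R_j)\le\alpha_0+\beta/\rho.
\]
\end{theorem}

The unit's own interval is used at an ordinary confidence level, however many competitors it has.

\section{Efficiency at every array}\label{sec:efficiency}

\subsection{An oracle inequality}

For any collection $I$ of rank intervals $[\underline R_j,\overline R_j]$, define its average size by
\[
 \cL(I,\theta)=\frac1n\sum_{j=1}^n
 \E\bigl[1+(R_j-\underline R_j)_++(\overline R_j-R_j)_+\bigr].
\]
The expression in brackets is the number of ranks in the interval when it covers $R_j$. An interval that misses is also charged for the distance by which it misses.

An oracle who knows all competing coefficients would use \eqref{eq:I} with $A^\pm_{-j}$ in place of $L^\pm_{-j}$. Write $\cL^\circ=\cL^\circ(\theta)$ for its average size. To compare the two procedures, we need the own-unit intervals to behave like ordinary Wald intervals.

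\begin{assumption}[Own-unit intervals]\label{ass:own}
There are constants $c_0,C_0>0$ and a number $\eta_T\ge0$ such that, for every $j$:
(i) $\overline\theta_j-\underline\theta_j\le C_0T^{-1/2}$;
(ii) with probability at least $c_0$, the interval contains both points $\theta_j\pm c_0T^{-1/2}$;
(iii) both $\xi=\sqrt T(\underline\theta_j-\theta_j)$ and $\xi=\sqrt T(\overline\theta_j-\theta_j)$ satisfy
\[
 P(|\xi-u|\le h)\le C_0(h+\eta_T)(1+|u|)^{-3/2},\qquad u\in\mathbb R,\ 0<h\le1.
\]
\end{assumption}

Normal intervals with known, comparable variances satisfy this condition with $\eta_T=0$. Wald intervals satisfy it for large $T$, with $\eta_T=T^{-1/12}$, under the first-order expansion assumed by \citet{ghl}. In that case, the Berry--Esseen and Chebyshev inequalities place $\xi$ within Kolmogorov distance $CT^{-1/3}$ of a normal variable, and $\E\xi^2\le C$. The probability in (iii) is then at most $Che^{-cu^2}+C\min\{T^{-1/3},(1+|u|)^{-2}\}$.

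\begin{theorem}[Oracle inequality]\label{thm:oracle}
Suppose Assumptions~\ref{ass:moment}--\ref{ass:own} hold and $1\le\rho\le\log(e+N)$. For every array $\theta\in\Theta^n$, we have $\cL^\circ\ge cN$ and
\[
 \cL(\widehat I,\theta)\le\cL^\circ
 \Bigl\{1+\frac C{\sqrt{\log(e\cL^\circ)}}+C\eta_T\Bigr\}.
\]
The constants depend only on $\beta,\kappa,c_0,C_0$, and $\Theta$.
\end{theorem}

The array may have clusters, gaps, and ties of any size. The reason is that a competitor causes an appreciable loss only when it falls in a narrow strip around $\underline\theta_j$ or $\overline\theta_j$. These endpoints are random, so this happens for a vanishing fraction of the close pairs of units. The oracle must already pay for a fixed fraction of those pairs.

\subsection{Optimality and the cost of unknown competitors}

The \emph{Gaussian model} has $\Theta=(-2,2)$, $T\ge2\log(2n)$, and $Z_{it}\sim N(\theta_i,\sigma_i^2)$, with known $\sigma_i\in[\underline\sigma,1]$ and $\underline\sigma>0$. Assumptions~\ref{ass:moment} and \ref{ass:slope} hold with $g_i=(Z_{it}-x)/5$.

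Fix $\alpha\in(0,1)$. Let $\mathcal I_\alpha$ be the class of all equal-tailed procedures. These have endpoints in $\{1,\ldots,n\}$ and satisfy
\[
 P_\theta(\underline R_j>R_j)\le\alpha/2,\qquad
 P_\theta(\overline R_j<R_j)\le\alpha/2
 \qquad\text{for all }j\text{ and }\theta\in\Theta^n.
\]
Write $\bar Z_j$ for the sample mean and $z_p=\Phi^{-1}(p)$. Let $\cL^*(\theta)$ be the average size of the oracle based on $\bar Z_j\pm z_{1-\alpha/2}\sigma_j/\sqrt T$.

\begin{theorem}[Optimality at every array]\label{thm:optimal}
In the Gaussian model, the following hold with constants depending only on $\alpha$ and $\underline\sigma$.
\begin{enumerate}
\item[(a)] $\cL(I,\theta)\ge\cL^*(\theta)$ for every $I\in\mathcal I_\alpha$ and every $\theta$.
\item[(b)] Take $\beta=\alpha/4$, $\rho=\log(e+N)$, and the own-unit intervals $\bar Z_j\pm z_{1-\alpha_0}\sigma_j/\sqrt T$ with $\alpha_0=\alpha/2-\beta/\rho$. Then $\widehat I\in\mathcal I_\alpha$ and, for every $\theta$,
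\[
 \cL(\widehat I,\theta)\le\Bigl\{1+\frac C{\sqrt{\log(e+N)}}\Bigr\}\cL^*(\theta).
\]
\item[(c)] If all $\sigma_i=1$ and $N\ge C$, then every $I\in\mathcal I_\alpha$ has an array $\theta$ at which
\[
 \cL(I,\theta)\ge\Bigl\{1+\frac c{\sqrt{\log N}}\Bigr\}\cL^*(\theta).
\]
\end{enumerate}
\end{theorem}

By parts (a) and (b), even a valid procedure tailored to the true array can improve on $\widehat I$ only by a vanishing fraction. Part (c) shows that the slow convergence in (b) cannot be avoided.

For illustration, let $\theta_i=i/n$, $\sigma_i=1$, $N\to\infty$, and $\log n=o(T)$. With $z=z_{1-\alpha/2}$, we have $\cL^*\sim2\{z\Phi(z)+\phi(z)\}N$, which is about $3.94N$ at $\alpha=0.05$. The single-step marginal interval of \citet{mrsw} leaves unresolved every competitor whose estimate is within $(1+o(1))\sqrt{2\log n/T}$ of $\bar Z_j$. Its size is larger by a factor of order $\sqrt{\log n}$.

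\section{Accuracy for a single rank or count}\label{sec:single}

Theorem~\ref{thm:optimal} concerns an average over units. A particular unit may be harder to rank than the oracle suggests, because a large cluster several standard errors away can conceal competitors. We now determine when this happens.

We treat two problems together. The \emph{count problem} has target $A^+(x)$, reference point $x$, and $n'=n$ competitors. The \emph{rank problem} has target $R_j$, reference point $\theta_j$, and $n'=n-1$ competitors. Given $0\le\Delta_1\le\cdots\le\Delta_{n'}$, let $\mathcal D(\Delta)$ contain the arrays in which, for every $m$, the $m$th nearest competitor is at distance at least $\Delta_m$ from the reference point. This amounts to an arbitrary upper bound on local counts. For $1\le s\le n'$ with $\Delta_s>0$, define
\[
 \Lambda_s=\max_{J\ge0:\,2^Js\le n'}\ \frac1{\sqrt{\log(e2^Js)}}\sum_{l=0}^J\frac1{\Delta_{2^ls}},
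 \qquad
 T_s^*=\begin{cases}\Lambda_s^2&\text{for a count},\\
 (\Lambda_s+\Delta_s^{-1})^2&\text{for a rank}.\end{cases}
\]
The length of an interval is the difference between its endpoints.

\begin{theorem}[Sample size for a given accuracy]\label{thm:gaps}
The following hold in both problems.
\begin{enumerate}
\item[(a)] Suppose Assumptions~\ref{ass:moment} and \ref{ass:slope} hold, together with Assumption~\ref{ass:own}(i) for ranks, and take $\rho=1$. If $\theta\in\mathcal D(\Delta)$ and $T\ge CT_s^*$, then our interval covers its target and has length at most $5(s-1)$, with probability at least $1-2\beta$ for a count and $1-2\alpha_0-2\beta$ for a rank. Here $C$ depends only on $\beta,\kappa,C_0$.
\item[(b)] Consider the Gaussian model with all $\sigma_i=1$ and $\Delta_{n'}\le1/2$, taking $x=0$ for a count. There is an absolute constant $c>0$ with the following property. If $T\le cT_s^*$, every interval procedure has an array in $\mathcal D(\Delta)$ at which the probability of covering the target with length below $cs$ is less than $2/3$.
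\end{enumerate}
\end{theorem}

The procedure in (b) may use $\Delta$ and $s$, and need not be valid outside $\mathcal D(\Delta)$. Adapting to the gaps and maintaining coverage at all arrays therefore cost only constant factors. The following table evaluates the formula in four cases.

\begin{center}
\begin{tabular}{ll}\toprule
Case & Order of $\Lambda_s$\\\midrule
Exact recovery, $s=1$ & $\max_m\sqrt{\log(em)}/\Delta_m$\\
Even spacing, $\Delta_m=m/n$ & $n/\{s\sqrt{\log(es)}\}$\\
A common gap, $\Delta_m=\delta$ & $\log(en'/s)/\{\delta\sqrt{\log(en')}\}$\\
$\Delta_{2^ls}=(l+1)\delta$, $n'=s^2$, $s$ large & $\log\log s/\{\delta\sqrt{\log s}\}$\\\bottomrule
\end{tabular}
\end{center}

The first row shows that the multiplicity factor is necessary for an exact rank. In the second row the logarithm moves to the denominator, so a crowded neighborhood improves the resolution. The factor $\log\log s$ in the last row arises from adding the costs of many distances.

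\begin{remark}[Quantiles]
Let $q_n$ be the $k$th smallest coefficient, with $k=\lceil n\tau\rceil$ and fixed $\tau\in(0,1)$. By Theorem~\ref{thm:coverage}, the set $\{x:L^+(x)\le n-k,\ L^-(x)\le k-1\}$ covers $q_n$ with probability at least $1-2\beta$ for every array. Suppose $\rho=1$, $N$ is large, and consecutive spacings lie between two multiples of $1/n$. Theorem~\ref{thm:gaps}(a) then applies with $s\asymp N/\sqrt{\log N}$. Any given $x$ with $|x-q_n|\ge C(T\log N)^{-1/2}$ is therefore excluded with probability at least $1-2\beta$. No local balance condition is needed.
\end{remark}

\begin{remark}[Simultaneous coverage]
In the illustration after Theorem~\ref{thm:optimal}, suppose $\log^2n=o(T)$. Use $\alpha_0=\alpha/(4n)$, $\beta=1/8$, and $\rho=1$. Split each competitor's sample into $\lceil8\log n\rceil$ blocks, and replace each $L^\pm_{-j}$ by a median over blocks. By Hoeffding's inequality, with probability at least $1-2/n$ all $2n$ medians satisfy \eqref{eq:onesided} below with $s=o(N\sqrt{\log n})$. For large $n$, the intervals cover all ranks simultaneously at level $1-\alpha$. Their lengths are at most $(2+o_p(1))N\sqrt{2\log n}$, half the typical length obtained from Tukey's pairwise comparisons.
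\end{remark}

\section{Conclusion}\label{sec:conclusion}

A rank can be bounded without deciding which competitors lie above the unit. Doing so removes the multiplicity cost and gives intervals that are valid and, on average over units, asymptotically optimal at every array. For a single rank or count, a sum of reciprocal gaps determines the attainable accuracy.

The results have limits. The numerical constants were chosen to keep the proofs short and are very conservative, so we make no claim of improvement at the sample sizes of current applications. Sharp optimality is established among equal-tailed procedures with Gaussian data. We assume independent observations and a scalar moment condition, and do not cover general GMM with nuisance parameters.

\appendix
\numberwithin{equation}{section}
\section{Proofs for the Main Theorems}\label{app:main}

For a fixed $x\in\Theta$, write $\overline K_a=1-K_a$ and
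\[
 W=\sum_ie^{-d_i^2/16},\qquad b_r=\epsilon_rW+p_r,\qquad
 h_a(d)=\ind\{d>0\}-K_a(d)\{2K_a(d)-1\}.
\]
We have $h_a=(1-K_a)(1+2K_a)$ for $d>0$ and $h_a=K_a(1-2K_a)$ for $d\le0$. Since $K_a$ is symmetric,
\begin{equation}\label{eq:h}
 0\le h_a(d)\le\min\{1,\,3\overline K_a(|d|)\}.
\end{equation}
We give the arguments for $A^+$ and $L^+$; those for $A^-$ and $L^-$ are identical.

\subsection{Proof of Theorem~\ref{thm:coverage}}
\begin{proof}
We control all scores at one threshold, then condition on the unit's own data.

\step{Step 1: bound the errors of all scores.}
Let $E_{r,a}=\widehat S(G_{r,a})-\sum_iG_{r,a}(d_i)$. Proposition~\ref{prop:score} and Lemma~\ref{lem:variance} give $\E E_{r,a}^2\le36ve^{2r^2}W$. Since $b_r^2\ge4\epsilon_rp_rW$,
\begin{equation}\label{eq:mse}
 \frac{\E E_{r,a}^2}{b_r^2}\le\frac{9216\,e^5v}{\rho}(2e^{-3})^{r^2}
 \le\frac{2\beta}{\rho}10^{-r^2}.
\end{equation}
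Let $\mathcal E$ be the event that $|E_{r,a}|\le b_r$ for all $r$ and $a\in\mathcal A_r$. Markov's inequality gives $P(\mathcal E^c)\le(2\beta/\rho)\sum_r5^{-r^2}\le\beta/\rho$.

\step{Step 2: compare the bound with the count.}
By the definitions,
\[
 A^+(x)-\{\widehat S(G_{r,a})-p_r\}=\sum_ih_a(d_i)+b_r-E_{r,a}.
\]
The right side is nonnegative on $\mathcal E$, and $A^+(x)$ is an integer. Hence, for every pair $(r,a)$ in \eqref{eq:L},
\begin{equation}\label{eq:sandwich}
 0\le A^+(x)-L^+(x)\le\sum_ih_a(d_i)+2b_r\qquad\text{on }\mathcal E.
\end{equation}
This proves the first claim. Since $\E|E_{r,a}|\le b_r$ by \eqref{eq:mse}, the same identity gives
\begin{equation}\label{eq:shortfall}
 \E\{A^+(x)-L^+(x)\}_+\le\sum_ih_a(d_i)+2b_r.
\end{equation}

\step{Step 3: pass to ranks.}
If $\overline\theta_j\ge\theta_j$ and $L^+_{-j}(\overline\theta_j)\le A^+_{-j}(\overline\theta_j)$, then $\underline R_j\le R_j$. The threshold $\overline\theta_j$ is independent of the other units, so the first claim applies conditionally on it. The upper endpoint is treated in the same way, using $R_j\le n-A^-_{-j}(\theta_j)$.
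\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
Put $u_i=\sqrt T\theta_i$. We compare the oracle's size and our excess with the same sum over pairs.

\step{Step 1: bound the sum over pairs.}
Partition the line into consecutive cells of length $c_0$, and let $n_k$ count the $u_i$ in cell $k$. On the event in Assumption~\ref{ass:own}(ii), the oracle interval contains at least as many ranks as there are units in the cell of $u_j$. Thus $n\cL^\circ\ge c_0\sum_kn_k^2$. At most $C\sqrt T$ cells are occupied, so Cauchy--Schwarz gives $\cL^\circ\ge cN$. Using $2n_kn_{k'}\le n_k^2+n_{k'}^2$, we also obtain
\begin{equation}\label{eq:pairs}
 \sum_{i,j}(1+|u_i-u_j|)^{-3/2}
 \le C\sum_{k,k'}\frac{n_kn_{k'}}{(1+|k-k'|)^{3/2}}
 \le C\sum_kn_k^2\le Cn\cL^\circ.
\end{equation}

\step{Step 2: choose one score.}
Let $r$ be the largest integer with $e^{5(r^2-1)}\le\sqrt{\cL^\circ}$. It is available in \eqref{eq:L} because $1\le\cL^\circ\le n$, and it satisfies $\log(e\cL^\circ)\le40r^2$. Take the one-element list $a=(r)$. Assumption~\ref{ass:slope} gives $|d_i|\ge c|u_i-\sqrt Tx|$. By \eqref{eq:h}, \eqref{eq:shortfall}, and Lemma~\ref{lem:tails}(iii),
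\[
 \E\{A^+_{-j}(x)-L^+_{-j}(x)\}_+\le C\sum_{i\ne j}\psi(u_i-\sqrt Tx)+2p_r,
\]
where $\psi(u)=\{(1+r|u|)^{-3}+2^{-r^2}\}e^{-cu^2}$. This bound is trivial for $x\notin\Theta$.

\step{Step 3: average over the endpoints and the units.}
Let $\xi$ be either variable in Assumption~\ref{ass:own}(iii). The function $\psi$ decreases in $|u|$. Rounding $\xi-u$ toward zero to a multiple of $1/r$ gives
\begin{align*}
 \E\psi(u-\xi)&\le\sum_{l\in\mathbb Z}\psi(l/r)\,P(|\xi-u-l/r|\le1/r)\\
 &\le\frac{C_0(r^{-1}+\eta_T)}{(1+|u|)^{3/2}}\sum_{l\in\mathbb Z}(1+|l|/r)^{3/2}\psi(l/r).
\end{align*}
The last sum is at most $C(1+r2^{-r^2})\le C$. For unit $j$, our size exceeds the oracle's by at most the positive parts of the two count errors. Taking $u=u_i-u_j$ and applying \eqref{eq:pairs} yields
\[
 \cL(\widehat I,\theta)-\cL^\circ\le C(r^{-1}+\eta_T)\cL^\circ+4p_r.
\]
Finally, $p_r\le\rho\sqrt{\cL^\circ}\le C\log(e\cL^\circ)\sqrt{\cL^\circ}\le C\cL^\circ/\sqrt{\log(e\cL^\circ)}$.
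\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}
\begin{proof}
Write $z=z_{1-\alpha/2}$, and denote the oracle endpoints by $\underline R_j^*$ and $\overline R_j^*$. We use the identities
\begin{equation}\label{eq:layers}
 (R_j-\underline R_j)_+=\sum_{m<R_j}\ind\{\underline R_j\le m\},\qquad
 (\overline R_j-R_j)_+=\sum_{m\ge R_j}\ind\{\overline R_j>m\},
\end{equation}
with $m$ ranging over $\{1,\ldots,n-1\}$.

\step{Step 1: prove (a).}
Let $\theta^{[m]}$ be the $m$th largest coefficient among the competitors of $j$. If $m<R_j$, then $\theta^{[m]}>\theta_j$. Moving $\theta_j$ to $\theta^{[m]}$ makes its rank at most $m$, so $\{\underline R_j>m\}$ is a level-$\alpha/2$ test of the moved array. By the Neyman--Pearson lemma,
\[
 P_\theta(\underline R_j>m)\le P_\theta(\bar Z_j+z\sigma_j/\sqrt T<\theta^{[m]})
 =P_\theta(\underline R_j^*>m).
\]
If $m\ge R_j$, then $\theta^{[m]}\le\theta_j$. Move $\theta_j$ to a point just below $\theta^{[m]}$, and let that point increase to $\theta^{[m]}$. The same argument gives $P_\theta(\overline R_j\le m)\le P_\theta(\overline R_j^*\le m)$. Thus the oracle minimizes the expectation of every term in \eqref{eq:layers}.

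\step{Step 2: prove (b).}
Theorem~\ref{thm:coverage} gives $\widehat I\in\mathcal I_\alpha$. We have $z_{1-\alpha_0}-z\le C/\rho$. The probability that this widening brings $\theta_i$ into the interval of unit $j$ is at most $C\rho^{-1}(1+\sqrt T|\theta_i-\theta_j|)^{-3/2}$. Inequality \eqref{eq:pairs} also holds with $\cL^*$, so $\cL^\circ\le(1+C/\rho)\cL^*$. Now apply Theorem~\ref{thm:oracle} with $\eta_T=0$.

\step{Step 3: construct a prior for (c).}
Take $N$ large, so that $T\ge2\log N$ is large as well. Put $\omega=3\sqrt{\log N}$, $u_i=\sqrt T\theta_i$, and $y_i=\sqrt T\bar Z_i\sim N(u_i,1)$. The $y_i$ are sufficient. Draw independent $u_i\sim N(\bar u_i,1)$, where $\bar u_i=(i-n/2)/N$. Since $|\bar u_i|\le\sqrt T/2$, the array leaves $\Theta^n$ with probability at most $2ne^{-9T/8}\le1/N$.

Fix $j$ and let $B(x)=\#\{i\ne j:u_i>x\}$, with prior mean $\bar B(x)$. Comparing sums with integrals gives, for $|x|\le\sqrt T/4$,
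\begin{equation}\label{eq:slope}
 N/2\le-\bar B'(x)\le2N,\qquad\operatorname{Var}B(x)\le CN.
\end{equation}

For such an $x$, define a perturbed prior. For each $i\ne j$ with $|\bar u_i-x|\le1$, multiply the density of $u_i$ by $1-\sin\{\omega(u_i-x)\}$ and renormalize. The normalizing constants are $1+O(e^{-\omega^2/2})$. Under the original prior, $u_i$ given $y_i$ is normal with variance $1/2$. The density of $y_i$ therefore changes by a factor $1+O(e^{-\omega^2/4})=1+O(N^{-9/4})$. Since $O(N)$ units are perturbed, the law of the competitors' data changes by at most $C/N$ in total variation.

Two integrations by parts give
\[
 \int_x^\infty\phi(u-\bar u_i)\sin\{\omega(u-x)\}\,du
 =\frac{\phi(x-\bar u_i)}{\omega}+O(\omega^{-2}).
\]
The sum of $\phi(x-\bar u_i)$ over the perturbed units is $\{2\Phi(1)-1\}N+O(1)$. Hence the perturbation lowers the mean of $B(x)$ by at least $N/(2\omega)$. Its variance remains at most $CN$.

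\step{Step 4: show that each of many terms has an excess.}
Suppose $|\bar u_j|\le\sqrt T/8$, and condition on a value of $u_j$ with $|u_j-\bar u_j|\le1$. By \eqref{eq:slope}, at least $N/3$ integers $m$ have the form $m=\bar B(x_m)$ with $x_m\in[u_j+1,u_j+2]$. Fix one, and set
\[
 x=x_m-\frac1{8\omega},\qquad x'=x_m-\frac1{16\omega},\qquad \varepsilon=\frac{\omega^2}N.
\]

Under the prior perturbed at $x$, the mean of $B(x)$ is at most $m-N/(4\omega)$. By Chebyshev's inequality, $B(x)<m$ with probability at least $1-C\varepsilon$. If unit $j$ is placed at $x$, its rank is then at most $m$. Validity therefore gives $P(\underline R_j>m)\le\alpha/2+C\varepsilon$. By Step 3, the same bound holds when unit $j$ is at $x$ and its competitors follow the original prior. The Neyman--Pearson lemma, applied to the location of unit $j$, now yields
\[
 P(\underline R_j>m\mid u_j)\le\Phi(x-u_j-z)+C\varepsilon.
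\]

Under the original prior, $\bar B(x')\ge m+N/(32\omega)$, so $B(x')\ge m$ with probability at least $1-C\varepsilon$. On that event $m<R_j$, and $\underline R_j^*>m$ whenever $y_j+z\le x'$. Thus
\[
 P(m<R_j,\ \underline R_j^*>m\mid u_j)\ge\Phi(x'-u_j-z)-C\varepsilon.
\]
Both arguments of $\Phi$ are bounded, and they differ by $1/(16\omega)$. For large $N$, it follows that
\[
 \E\bigl[\ind\{\theta\in\Theta^n,\ m<R_j\}
 \bigl(\ind\{\underline R_j\le m\}-\ind\{\underline R_j^*\le m\}\bigr)\bigm| u_j\bigr]\ge c/\omega.
\]

\step{Step 5: prove (c).}
By Step 1, all remaining terms in \eqref{eq:layers} have nonnegative expected excess at each $\theta\in\Theta^n$. Step 4 applies to a fixed fraction of the units, with prior probability bounded away from zero. Summing gives
\[
 \E\bigl[\ind\{\theta\in\Theta^n\}\{\cL(I,\theta)-\cL^*(\theta)\}\bigr]\ge cN/\omega.
\]
On the other hand,
\[
 \E\cL^*(\theta)\le1+\frac1n\sum_{i\ne j}P(|u_i-u_j|\le z+|y_j-u_j|)
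 \le1+\frac Cn\sum_{i,j}e^{-c(\bar u_i-\bar u_j)^2}\le CN.
\]
Some $\theta\in\Theta^n$ must therefore satisfy $\cL(I,\theta)-\cL^*(\theta)\ge(c/\omega)\cL^*(\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gaps}}

Write $m_l=2^ls$, for those $l\ge0$ with $m_l\le n'$.

\begin{proof}[Proof of (a)]
We use one factor of the kernel for each doubling of the number of competitors. Begin with the count problem and put $\delta_l=\kappa\sqrt{v\lambda}\,\Delta_{m_l}$. The $m_l$th smallest $|d_i|$ is at least $\delta_l$. For large enough $C$, the hypothesis $T\ge C\Lambda_s^2$ gives
\begin{equation}\label{eq:budget}
 \sum_{k=0}^l\frac1{\delta_k}\le\frac{\sqrt{\log(em_l)}}{120}\qquad\text{for every }l.
\end{equation}

\step{Step 1: choose the score.}
Let $r$ be the largest integer with $e^{5(r^2-1)}\le s$, and let $J=\lfloor r^2/2\rfloor$. Then $p_r\le s/32$ and $\log(es)\le20r^2$. For each available $l<J$, set $a_l=r^{-1}\lceil12r/\delta_l\rceil$. By \eqref{eq:budget},
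\[
 \sum_la_l\le\frac{\sqrt{20r^2+J}}{10}+\frac Jr\le r,
\]
so $a\in\mathcal A_r$.

\step{Step 2: bound its tails.}
For $l<J$, we have $a_k\delta_l\ge12$ for all $k\le l$. Lemma~\ref{lem:tails}(i) gives
\begin{equation}\label{eq:geometric}
 \overline K_a(\delta_l)\le2\cdot64^{-(l+1)}.
\end{equation}
For $l\ge J$, we have $l+1\ge r^2/2$, so $\log(em_l)\le41(l+1)$. The left side of \eqref{eq:budget} is at least $(l+1)/\delta_l$. Hence $\delta_l^2\ge350(l+1)$ and $e^{-\delta_l^2/16}\le64^{-(l+1)}$. By Lemma~\ref{lem:tails}(ii), \eqref{eq:geometric} holds for these $l$ too.

\step{Step 3: add the errors.}
Order the units by $|d_i|$. After the first $s-1$, group them into positions $m_l\le m<2m_l$. Then \eqref{eq:h} and Step 2 give
\[
 \sum_ih_a(d_i)\le s-1+6s\sum_{l\ge0}2^l64^{-(l+1)}\le s-1+\frac s{10},
 \qquad W\le(2^J+1)s\le2^{r^2}s.
\]
Thus $2b_r\le s/8$. By \eqref{eq:sandwich}, the integer $A^+(x)-L^+(x)$ is less than $s-1+s/4$ on $\mathcal E$. Consequently,
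\begin{equation}\label{eq:onesided}
 0\le A^+(x)-L^+(x)\le2(s-1)
\end{equation}
with probability at least $1-\beta$, and likewise for $A^-$. At most $s-1$ coefficients equal $x$, so the count interval has length at most $5(s-1)$.

\step{Step 4: treat ranks.}
With probability at least $1-2\alpha_0$, the own-unit interval contains $\theta_j$. Its length is at most $C_0T^{-1/2}\le\Delta_s/2$. It then contains at most $s-1$ competitors. For $m\ge s$, the $m$th nearest competitor of either endpoint is at distance at least $\Delta_m/2$. Apply \eqref{eq:onesided} at both endpoints, conditionally on unit $j$'s data and with the gaps halved. This gives coverage and length at most $5(s-1)$.
\end{proof}

\begin{proof}[Proof of (b)]
Begin with the count problem. Suppose $\sqrt T\le c_2\Lambda_s$, where $c_2$ is a small absolute constant chosen last. Now put $\delta_l=\sqrt T\Delta_{m_l}$. For some $J'$,
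\begin{equation}\label{eq:large}
 \sum_{l\le J'}\frac1{\delta_l}\ge\frac{\sqrt{\log(em_{J'})}}{c_2}.
\end{equation}
Let $s_0$ be a large absolute constant. Set $s'=s$ if $s\ge s_0$ and $s'=1$ otherwise. Assume, for a contradiction, that some interval covers with length below $s'/100$ with probability at least $2/3$ throughout $\mathcal D(\Delta)$.

\step{Step 1: dispose of a large nearby cluster.}
Suppose that some $m=m_l\ge(s')^3$ has $\delta_l\le c_1\sqrt{\log(em)}$. Place $m$ coefficients at $-\Delta_m$ and the rest at $-1$. For an alternative, form $s'$ disjoint blocks of $\lfloor m/s'\rfloor$ of these $m$ units. In each block, move one uniformly chosen coefficient to $+\Delta_m$. All these arrays belong to $\mathcal D(\Delta)$, and the count changes by $s'$. The chi-squared divergence between the data laws is
\[
 \Bigl(1+\frac{e^{4\delta_l^2}-1}{\lfloor m/s'\rfloor}\Bigr)^{s'}-1
 \le\exp\bigl[2m^{-1/3}\{(em)^{4c_1^2}-1\}\bigr]-1.
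\]
This tends to zero uniformly in $m$ as $c_1\to0$. Fix $c_1$ so that the total variation distance is below $1/3$. The assumed interval would force it to be at least $1/3$, a contradiction.

\step{Step 2: reduce to the nearest $s^{3/2}$ competitors.}
We may now suppose that no such cluster exists. Since $\log(em_l)\ge(l+1)\log2$, the terms of \eqref{eq:large} with $m_l\ge(s')^3$ sum to at most $3c_1^{-1}\sqrt{\log(em_{J'})}$. Take $c_2\le c_1/6$. Then necessarily $s\ge s_0$, and the terms with $m_l<s^3$ sum to at least $\sqrt{\log s}/(2c_2)$.

Let $J$ be the largest index with $m_J\le\min\{n',s^{3/2}\}$. There are at most $4(J+1)$ terms with $m_l<s^3$, and they are nonincreasing. With $\gamma_l=\delta_l/\sqrt{\log s}$, we obtain
\[
 \sum_{l=0}^J\frac1{\gamma_l}\ge\frac{\log s}{8c_2}.
\]
Let $D=\lceil12\log s\rceil$. Since $J\le\log s$, Lemma~\ref{lem:log} applies when $c_2$ is small. Let $\nu=\nu_+-\nu_-$ be the measure it provides. Its positive and negative parts have equal mass, because $\nu$ annihilates constants.

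\step{Step 3: construct two priors.}
Under the prior indexed by $\pm$, the units are independent. Each is placed at $u\sqrt{(\log s)/T}$ according to the subprobability measure $s\nu_\pm(du)/(4n')$, and otherwise at $-1$. All these positions lie in $\Theta$.

For $0\le l\le J$, consider the units of the first kind with $|u|<\gamma_{l+1}$, where $\gamma_{J+1}=\infty$. Their expected number is at most $m_l/2$. By Chebyshev's inequality, their number is at most $m_l$ for every $l$, with probability at least $1-4/s$. No unit has $|u|<\gamma_0$. On this event $\#\{i:|\theta_i|<\Delta_m\}<m$ for every $m$, so the array belongs to $\mathcal D(\Delta)$.

The two prior means of $A^+(0)$ differ by at least $s/40$, and the variances are at most $s^{3/2}$. Under each prior, with probability at least $2/3-Cs^{-1/2}$, the assumed interval has length below $s/100$ and contains a point within $s/200$ of that prior's mean. These two events are disjoint. The data laws are therefore at least $1/3-Cs^{-1/2}$ apart in total variation.

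\step Step 4: \textit{show that the data laws are close.}
Use the expansion $\phi(y-d)=\phi(y)\sum_kH_k(y)d^k/k!$, where the Hermite polynomials satisfy $\int|H_k|\phi\le\sqrt{k!}$. The terms with $k\le D$ vanish on integration against $\nu$. Summing over units bounds the total variation distance by
\[
 \frac s4\,|\nu|(\mathbb R)\sum_{k>D}\frac{(\log s)^{k/2}}{\sqrt{k!}}
 \le s^{3/2}\sum_{k>D}\Bigl(\frac{e\log s}k\Bigr)^{k/2}
 \le s^{3/2}2^{-D}\le s^{-6}.
\]
This contradicts Step 3 when $s_0$ is large. Since $s'\ge s/s_0$, the result for counts follows.

\step{Step 5: treat ranks.}
If $\sqrt T\le(c_2/2)(\Lambda_s+\Delta_s^{-1})$, then either $\sqrt T\le c_2\Lambda_s$ or $\sqrt T\Delta_s\le c_2$. In the first case, fix $\theta_j=0$ and apply the result for counts. In the second, place $s$ competitors at zero and the rest at $-1$, and compare $\theta_j=\Delta_s$ with $\theta_j=-\Delta_s$. Both arrays belong to $\mathcal D(\Delta)$, and the ranks differ by $s$. The total variation distance is at most $2\Phi(c_2)-1<1/3$, which gives the same contradiction.
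\end{proof}

\section{Supporting Results}\label{app:support}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
We may assume that the right side is finite. We first use Poisson sample sizes, then remove this randomization.

\step{Step 1: compute the moments with Poisson sample sizes.}
Extend each sample to an infinite i.i.d.\ sequence. Let $M_i$ be independent Poisson variables with mean $\lambda$, independent of the observations. Put $v_i=\lambda\E X_{it}^2\le v$ and
\[
 G_i^*=\sum_{k=0}^{M_i}G^{(k)}(0)\,e_k(X_{i1},\ldots,X_{iM_i}).
\]
For real $a,b$,
\[
 \E\prod_{t\le M_i}(1+aX_{it})(1+bX_{it})=\exp\{(a+b)d_i+abv_i\}.
\]
The expectation remains finite when $a$, $b$, and $X_{it}$ are replaced by their absolute values. We may therefore compare coefficients of $a^kb^l$. For polynomial $G$, this gives
\[
 \E G_i^*=G(d_i),\qquad \E(G_i^*)^2=\sum_{k\ge0}\frac{v_i^k}{k!}G^{(k)}(d_i)^2.
\]
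For entire $G$, apply these formulas to its Taylor polynomials about $d_i$. The resulting estimators are Cauchy in $L^2$, and they converge almost surely to the finite sum $G_i^*$. The formulas thus hold for $G$. By independence, $\E\{\sum_iG_i^*-\sum_iG(d_i)\}^2\le\sum_iV_G(d_i)$.

\step{Step 2: remove the randomization.}
Chernoff's bound gives $P(M_i>T)\le e^{-T/4}(e/4)^T\le e^{-T/2}\le1/(2n)$. Conditioning on $\{\max_iM_i\le T\}$ therefore at most doubles the mean squared error. Given this event and each unit's first $T$ observations without their order, exchangeability shows that the mean of $\sum_iG_i^*$ is $\widehat S(G)$. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}[Tails of the kernels]\label{lem:tails}
Let $a\in\mathcal A_r$ and $u\ge0$. Then $c_a\le r$, and
\begin{enumerate}
\item[(i)] $\overline K_a(u)\le2\cdot64^{-k}$, where $k=\#\{l:a_lu\ge12\}$;
\item[(ii)] $\overline K_a(u)\le e^{-u^2/16}$;
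\item[(iii)] $\overline K_a(u)\le C(1+ru)^{-3}e^{-u^2/16}$ if $a=(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The representation $\chi(z)=3\int_0^1(1-t)^2\cos(tz)\,dt$ gives $|\chi(z)|\le e^{|\operatorname{Im}z|}$, and $\chi(y)\ge1-y^2/20$ for real $y$. On $[-1/r,1/r]$, the unnormalized density is thus at least $0.9e^{-1/16}$. Hence $c_a\le r$.

The function $\chi$ is positive and nonincreasing on $[0,\infty)$. Indeed, $\chi'(y)\le0$ is equivalent to $y-3\sin y/(2+\cos y)\ge0$. This expression vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2$. Also, for $y\ge3$,
\[
 \frac{\chi(4y)}{\chi(y)}\le\frac{4y+1}{64(y-1)}\le\frac18.
\]
Therefore $K_a'(4y)\le64^{-k}K_a'(y)$ for $y\ge u/4$, and (i) follows from $\overline K_a(u)=4\int_{u/4}^\infty K_a'(4y)\,dy$. For (ii), integrate $K_a'(u+y)\le e^{-u^2/16}K_a'(y)$ over $y\ge0$. For (iii), use $\overline K_a(u)\le re^{-u^2/16}\int_u^\infty\chi(ry)^2dy$ and $\chi(y)\le C(1+y)^{-2}$.
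\end{proof}

\begin{lemma}[Variances of the scores]\label{lem:variance}
For $a\in\mathcal A_r$, real $d$, and $v\le1/64$, we have $V_{G_{r,a}}(d)\le18ve^{2r^2}e^{-d^2/16}$.
\end{lemma}
\begin{proof}
Write $G=G_{r,a}$ and $z=u+\mathrm iy$. The preceding proof gives
\[
 |K_a'(z)|\le re^{2r|y|+(y^2-u^2)/16}.
\]
Integrating vertically from the real axis gives $|K_a(z)|\le e^{3r|y|+y^2/16}$. Now $G'=K_a'(4K_a-1)+\epsilon_r(z/8)e^{-z^2/16}$, and $|z|/8\le e^{|z|^2/128}$. Hence $|G'(z)|\le6re^{5r|y|+y^2/8-u^2/20}$. Using $10r|y|\le r^2+25y^2$, we obtain
\[
 |G'(z)|^2\le36r^2e^{r^2+26y^2-u^2/10}.
\]
Take independent $u\sim N(d,v/2)$ and $y\sim N(0,v/2)$. The powers $(z-d)^k$ are then orthogonal, with squared norms $k!v^k$. Thus
\[
 V_G(d)\le v\sum_{k\ge0}\frac{v^k}{k!}G^{(k+1)}(d)^2=v\,\E|G'(z)|^2.
\]
The result follows from $\E e^{26y^2}=(1-26v)^{-1/2}\le1.3$, $\E e^{-u^2/10}\le e^{-d^2/(10+v)}$, and $r^2\le e^{r^2-1}$.
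\end{proof}

\begin{lemma}[Moment matching under count restrictions]\label{lem:log}
Let $0<\gamma_0\le\cdots\le\gamma_J<\gamma_{J+1}=\infty$, and let $D$ be a positive integer with
\[
 \sum_{l=0}^J\gamma_l^{-1}>57D+8(J+1).
\]
There is a signed measure $\nu$ on $\Omega=\{u:\gamma_0\le|u|\le1\}$ that annihilates all polynomials of degree at most $D$ and satisfies
\[
 \nu\{u>0\}\ge1/10,\qquad|\nu|\{|u|<\gamma_{l+1}\}\le2^{l+1}\quad(0\le l\le J).
\]
\end{lemma}
\begin{proof}
The hypothesis implies $\gamma_0<1/8$. Put $w(u)=2^{\#\{l:\gamma_l\le|u|\}}$. We first show that no real polynomial $Q$ of degree at most $D$ satisfies $w(u)|Q(u)-\ind\{u>0\}|\le1/8$ almost everywhere on $\Omega$. Duality then gives $\nu$.

\step{Step 1: turn an approximation into a narrow peak.}
Suppose such a $Q$ exists, and set $U=4Q(1-Q)$. Then $|U|\le1/w\le1/2$ almost everywhere on $\Omega$. Also $Q=1/2$, and hence $U=1$, somewhere in $(-\gamma_0,\gamma_0)$. The maximum of $|U|$ on $[-1,1]$ is therefore at least one. It is attained at a point $\sin\varphi_0$ with $|\varphi_0|\le\pi\gamma_0/2$. Define
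\[
 f(\varphi)=U\{\sin(\varphi_0+\varphi)\}/U(\sin\varphi_0).
\]
This is a real trigonometric polynomial of degree at most $2D$, with $|f|\le1$, $f(0)=1$, and $f'(0)=0$. If $\gamma_l\le1/8$ and $\pi\gamma_l\le\varphi\le1$, then $\sin(\varphi_0+\varphi)\ge\gamma_l$. Consequently,
\begin{equation}\label{eq:loglower}
 \int_0^1\frac{-\log|f(\varphi)|}{\varphi^2}\,d\varphi
 \ge\log2\sum_{\gamma_l\le1/8}\Bigl(\frac1{\pi\gamma_l}-1\Bigr)
 \ge\frac{\log2}{2\pi}\sum_{\gamma_l\le1/8}\frac1{\gamma_l}.
\end{equation}

\step{Step 2: bound the integral by the degree.}
Let $F$ be the polynomial with $F(e^{\mathrm i\varphi})=e^{2\mathrm iD\varphi}f(\varphi)$. Since $\log|F|$ is subharmonic, for $y>0$ we have
\[
 -2Dy+\log|f(\mathrm iy)|=\log|F(e^{-y})|
 \le\frac1{2\pi}\int_{-\pi}^\pi\frac{1-e^{-2y}}{|e^{\mathrm i\varphi}-e^{-y}|^2}\log|f(\varphi)|\,d\varphi.
\]
Here $\log|f(\mathrm iy)|=O(y^2)$. Change signs, divide by $y$, and let $y\downarrow0$. Fatou's lemma and $|e^{\mathrm i\varphi}-1|\le|\varphi|$ show that the integral in \eqref{eq:loglower} is at most $2\pi D$. Hence
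\[
 \sum_{l=0}^J\gamma_l^{-1}\le\frac{4\pi^2}{\log2}D+8(J+1)\le57D+8(J+1),
\]
contrary to the hypothesis.

\step{Step 3: apply duality.}
In $L^\infty(\Omega)$, the function $w\ind\{u>0\}$ is at distance at least $1/8$ from the subspace $\{wQ:\deg Q\le D\}$. This subspace is finite dimensional, and therefore weak-star closed. By the Hahn--Banach theorem, some $h\in L^1(\Omega)$ with $\|h\|_1\le1$ annihilates it and satisfies $\int_{u>0}hw\ge1/10$. Take $\nu(du)=h(u)w(u)\,du$. The mass bounds hold because $w(u)\le2^{l+1}$ for $|u|<\gamma_{l+1}$.
\end{proof}

\end{document}
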